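# Near-Optimal Lower Bounds for Agnostic Improper Learning of Decision Trees and Sparse Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a parity of $k$ out of $n$ variables from noisy uniform examples is the bottleneck in learning decision trees without membership queries (MQ). It is conjectured to take time $n^{\Omega(k)}$. We prove a lower bound of $n^{\Omega(k/\log k)}$ at inverse-polynomial correlation, **for every $k$ from a constant up to $\Theta(\log n)$**, assuming that worst-case lattice problems take exponential quantum time. Earlier reductions from lattices lose a factor $\log\log n$ in the exponent and give nothing for small $k$. It follows that agnostically learning size-$t$ decision trees from uniform random examples, to inverse-polynomial accuracy, has complexity $n^{\widetilde\Theta(\min\{t,\log n\})}$, even for improper quantum learners.

First, we extend Regev's quantum reduction to learning with errors over a *constant* modulus, with noise much wider than the modulus. Next, we turn dense secrets into sparse parities by splitting each noise term into two independent parts. The second step also works over $\mathbb F_2$, where it reduces standard learning parity with noise (LPN) to its sparse-secret version.

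## 1 Introduction

With membership queries, size-$t$ decision trees over $n$ uniform bits can be agnostically learned to accuracy $\varepsilon$ in time $\mathrm{poly}(n,t,1/\varepsilon)$ [GKK08, KK09]. Chatterjee, SAPV and Bera [CSB22] propose replacing these queries by coherent access to a quantum example oracle. They leave two problems open: to learn efficiently from ordinary random examples, and to prove lower bounds for improper agnostic learning without MQ.

**The sparse parity bottleneck.** Agnostic boosting reduces learning trees to finding a parity that correlates with the labels. That task reduces to the following problem [FGKP09]. One receives uniform $x\in\{\pm1\}^n$ with labels $y\in\{\pm1\}$ satisfying
$$\mathbb E[y\mid x]=\varepsilon\prod_{i\in S}x_i,\qquad |S|=k,$$
and must find $S$. The best known algorithms take time $n^{\Theta(k)}\mathrm{poly}(1/\varepsilon)$ [Val15]. The hardness of this problem is usually taken as an assumption in its own right.

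**The $\log\log n$ threshold.** Related sparse problems are known to be as hard as learning with errors (LWE) [GVV22, Var26]. These reductions encode a secret in $\mathbb Z_q^d$ by $k$ positions out of $n$, which requires $k\log n\gtrsim d\log q$. Since $q=\mathrm{poly}(d)$, hardness $2^{\Omega(d)}$ becomes at best $n^{\Omega(k/\log\log n)}$. This leaves room for an algorithm running in time $f(k)\,\mathrm{poly}(n,1/\varepsilon)$.

> **Question:** Without membership queries, must the exponent of $n$ grow with the size of the tree, and how fast?

**Table 1.** Exponents of $n$ for learning from random examples. Here $\varepsilon=1/\mathrm{poly}(n)$, $t\le n$ and $\kappa=\min\{t,\log n\}$.

| Work | Problem | Marginal | Assumption | Exponent |
|---|---|---|---|---|
| [MR02] | Trees, agnostic | Uniform | None | $O(\kappa)$ |
| [GVV22] | LWE, $k$-sparse secret | Uniform on $\mathbb Z_q^n$ | Exponential LWE | $\Omega(k/\log\log n)$ |
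| [Var26] | $k$-juntas, realizable | Arbitrary | Exponential LWE | $\Omega(k/(\log k\,\log\log n))$ |
| **This work** | Noisy $k$-parities | Uniform | Exponential SIVP | $\Omega(k/\log k)$ |
| **This work** | Trees, agnostic | Uniform | Exponential SIVP | $\Omega(\kappa/\log\kappa)$ |
| **This work** | Trees, agnostic, $t\ge\log n$ | Uniform | $2^{\Omega(d/\log d)}$ LPN | $\Omega(\log n/\log\log n)$ |

### 1.1 Our Contributions and Technical Overview

We use the exponential hardness of the shortest independent vectors problem (SIVP) with a polynomial approximation factor, as in [BSV21, Tie24].

**Assumption 1.** There is $c>0$ such that, for all large $d$, solving $\mathrm{SIVP}_{d^2}$ on worst-case $d$-dimensional lattices takes quantum time at least $2^{cd}$.

Let $\mathrm{SP}(n,k,\varepsilon)$ be the problem of distinguishing the noisy parity examples above, for a uniformly random $k$-set $S$, from uniform examples. An algorithm that finds $S$ solves it by testing the correlation.

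**Theorem 1 (Sparse parities).** *Under Assumption 1 there are constants $c,n_0>0$ such that, for all $n\ge n_0$, $k\ge2$ and $1/n\le\varepsilon\le4^{-k}$, solving $\mathrm{SP}(n,k,\varepsilon)$ takes quantum time at least*
$$n^{ck/\log\Lambda},\qquad\text{where }\ \Lambda=\frac{k\log n}{\log(1/\varepsilon)}.$$

For $\varepsilon=n^{-\delta}$ we have $\Lambda=k/\delta$. Hence no algorithm runs in time $f(k)\,(n/\varepsilon)^{o(k/\log k)}$, for any function $f$. To our knowledge, this is the first proof from a standard assumption that the problem is not fixed-parameter tractable.

**Theorem 2 (Decision trees).** *Fix $\delta\in(0,1]$. Let $\varepsilon=n^{-\delta}$, $3\le t\le n$ and $\kappa=\min\{t,\log n\}$. Size-$t$ decision trees can be agnostically learned from uniform random examples in time $n^{O(\kappa)}$. Under Assumption 1, every learner takes time $n^{\Omega(\kappa/\log\kappa)}$, even if it is quantum and improper.*

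So polynomial time is possible exactly when $t$ is bounded. Our third result is a classical reduction that does not involve lattices.

**Theorem 3 (Dense LPN reduces to sparse parities).** *Let $0<\rho<1$, $\theta=\rho/(1+\sqrt{1-\rho^2})$ and $\binom nk\ge36\cdot2^d$. A time-$T$ algorithm for $\mathrm{SP}(n,k,\theta^{2k})$ gives a time-$T^{O(1)}$ distinguisher, with advantage at least $1/(12n)$, for LPN in dimension $d$ with noise rate $(1-\rho)/2$.*

#### 1.1.1 Worst-case hardness at constant modulus

Removing the $\log\log n$ loss calls for a modulus $q$ that does not grow with $d$. Regev's reduction [Reg09] needs noise of width $\alpha\approx\sqrt d/q$ on $\mathbb R/\mathbb Z$. At constant $q$ this noise wraps around the circle many times, and a sample retains a signal of only $e^{-\Theta(d/q^2)}$.

Such a signal is useless in time polynomial in $d$. Our learner, however, will have $n\approx q^{2d/k}$ variables. For $q=\Theta(k)$, even the $k$-th power of the signal is inverse polynomial in $n$. Section 3 shows that the worst-case reduction survives in this regime.

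#### 1.1.2 Sparsification by splitting the noise

We replace the $n$ uniform coordinates of an example by LWE samples with secrets $s_1,\dots,s_n$. The sum of the coordinates in $S$ is then an LWE sample with secret $\sum_{i\in S}s_i$, which is nearly independent of the other secrets.

The obstacle is that the *noise* in this sum is correlated with the noise in the coordinates of $S$, and so reveals $S$. In Section 4 we add correlated noise that cancels this dependence exactly. The reduction therefore tolerates any number of examples.

### 1.2 Related Work

**Hardness of learning.** Lower bounds for sparse parities are known for statistical query algorithms [BFJ+94], and for restricted hypothesis classes under worst-case distributions [BGGS16]. Vardi [Var26] proves hardness of realizable learning under arbitrary marginals, for $k$-juntas with $k=\omega(\log\log n\,\log\log\log n)$. That result is incomparable to ours: it needs no noise, whereas ours covers every $k=\omega(1)$ and the uniform marginal.

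**Sparse secrets.** The closest work is by Gupte, Vafa and Vaikuntanathan [GVV22], who reduce LWE to LWE with a sparse secret, building on Micciancio [Mic18] and on [GKPV10]. Our hybrid argument follows their outline. With a rounding step, their approach gives an exponent of order $k/\log\log n$. The new content of Theorem 1 is the removal of this loss.

The two noise splitters we use are versions of Gaussian and Bernoulli cloning from reductions between planted problems [BBH18, BBH19]. Hashing sparse vectors into a small LPN dimension appears in [YZ16, CG24]. The reductions of [BBTV24] concern sparse *equations*, which is a different problem.

**Exponential-time lattice reductions.** Section 3 follows the proof of [Reg09], whose theorem requires $\alpha<1$ and polynomially many samples. Reductions running in time $2^{\epsilon d}$ are studied in [ABB+23]. Enumerating cosets of a constant multiple of a lattice is used in [ACKS21]. Lower bounds for average-case $k$-SUM from lattices appear in [BSV21].

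## 2 Notation and Preliminaries

**Algorithms.** Logarithms are base two. Algorithms may be quantum, but examples are classical. Time means circuit size, including in Assumption 1. A learner's time includes reading its examples and evaluating its hypothesis once, so it is at least $n$. To *solve* a distinguishing problem means to have advantage at least $1/3$. Real numbers are kept to polynomially many bits, and we suppress the resulting exponentially small errors.

**Agnostic learning.** Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\mathrm{cor}(h)=\mathbb E[h(x)y]$. The size of a tree is its number of leaves. An agnostic learner with accuracy $\varepsilon$ outputs, with probability at least $2/3$, a hypothesis whose correlation is at least that of the best size-$t$ tree minus $\varepsilon$.

**Learning with errors.** Let $\mathbb T=\mathbb R/\mathbb Z$. A Gaussian of *width* $\alpha$ has density $\alpha^{-1}e^{-\pi x^2/\alpha^2}$. Its reduction modulo 1 is $\Psi_\alpha$, and $e\sim\Psi_\alpha$ satisfies $\mathbb E\exp(2\pi \mathrm i he)=\exp(-\pi\alpha^2h^2)$ for integers $h$.

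Let $\mathbb A=\mathbb T$, or let $q=2$ and $\mathbb A=\{0,\frac12\}\subset\mathbb T$. For a distribution $\mu$ on $\mathbb A$, the problem $\mathrm{LWE}(d,q,\mu)$ is to distinguish uniform samples on $\mathbb Z_q^d\times\mathbb A$ from samples
$$(a,\ \langle a,s\rangle/q+e),\qquad a\text{ uniform},\quad e\sim\mu,$$
that share one uniform secret $s\in\mathbb Z_q^d$. The second choice of $\mathbb A$ is LPN.

**Useful lattice facts.** Let $L\subset\mathbb R^d$ be a lattice given by a basis of $\mathrm{poly}(d)$ bits, with dual $L^*$ and successive minima $\lambda_i(L)$. The problem $\mathrm{SIVP}_\gamma$ asks for $d$ linearly independent lattice vectors of length at most $\gamma\lambda_d(L)$.

Put $G_r(v)=e^{-\pi\|v\|^2/r^2}$, and let $D_{L+u,r}$ be the distribution on $L+u$ proportional to $G_r$. The smoothing parameter $\eta(L)$ is the least $r$ with $G_{1/r}(L^*\setminus\{0\})\le2^{-d}$. To *decode a lattice to radius $R$* is to find the nearest lattice point to any input within distance $R$ of the lattice.

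We use the following results from [Reg09]. None of them involves an LWE noise rate.

- **(L1)** (Section 2.) We have $\eta(L)\le\sqrt d/\lambda_1(L^*)$ and $1\le\lambda_1(L^*)\lambda_d(L)\le d$.
- **(L2)** (Claim 3.8.) If $r\ge\eta(L)$, then $G_r(L+u)\in(1\pm2^{-d})\,r^d\det L^*$ for every $u$.
- **(L3)** (Corollary 3.10.) Let $v\sim D_{L+u,r}$ and let $e$ be an independent Gaussian of width $\sigma$. If $(r^{-2}+\|z\|^2\sigma^{-2})^{-1/2}\ge\eta(L)$, then $\langle z,v\rangle+e$ is within statistical distance $4\cdot2^{-d}$ of a Gaussian of width $(r^2\|z\|^2+\sigma^2)^{1/2}$.
- **(L4)** (Lemma 3.2.) For $r>2^{2d}\lambda_d(L)$, one can sample $D_{L,r}$ in polynomial time, up to statistical distance $2^{-\Omega(d)}$.
- **(L5)** (Lemma 3.5.) For $R<\lambda_1(L)/2$ and $q\ge2$, decoding to radius $R$ reduces in deterministic polynomial time to computing the coefficients of the nearest lattice point modulo $q$, on inputs within distance $R$.
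- **(L6)** (Lemma 3.14 and its proof.) Given an oracle that decodes $L^*$ to radius $R<\lambda_1(L^*)/2$, a polynomial-time quantum algorithm samples $D_{L,\sqrt d/(\sqrt2R)}$ up to statistical distance $2^{-\Omega(d)}$.
- **(L7)** (Lemma 3.17.) Let $\varphi(L)\ge\sqrt2\,\eta(L)$. Given a sampler for $D_{L,r}$ that works for all $r>\varphi(L)$, one can find $d$ linearly independent lattice vectors of length at most $2\sqrt d\,\varphi(L)$, in polynomial time and with probability $1-o(1)$.

## 3 Worst-Case Hardness of LWE with Wide Noise

The next theorem allows a constant modulus, and hence noise of width $\Theta(\sqrt d)$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds for all large $d$. Let $q\le d$ be prime, let $\alpha=2\sqrt d/q$, and suppose*
$$\max\{d,\ e^{\pi\alpha^2}\}\le T\le2^{c_0d}.$$
*If $\mathrm{LWE}(d,q,\Psi_\alpha)$ has a distinguisher with time $T$ and advantage at least $1/T$, then $\mathrm{SIVP}_{8qd}$ in dimension $d$ can be solved in quantum time $T^{O(1)}$. The exponent is an absolute constant.*

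*Proof sketch.* A candidate secret can be checked with about $e^{2\pi\alpha^2}\le T^2$ samples. This lets us turn the distinguisher into a reliable algorithm for recovering the secret. Given samples from $D_{L,r}$, that algorithm decodes $L^*$ to radius $\sqrt{2d}/r$, and (L6) then produces samples from $D_{L,r/2}$. We iterate. The statistical errors total $T^{O(1)}2^{-\Omega(d)}$. The full proof is in Appendix A. ∎

**Corollary 5.** *Under Assumption 1 there is $c_1>0$ such that the following holds for all large $d$ and all primes $q\le d/8$, with $\alpha=2\sqrt d/q$. If $\mathrm{LWE}(d,q,\Psi_\alpha)$ has a distinguisher with time $T\ge\max\{d,e^{\pi\alpha^2}\}$ and advantage at least $1/T$, then $T\ge2^{c_1d}$.*

*Proof.* Either $T>2^{c_0d}$, or Theorem 4 solves $\mathrm{SIVP}_{d^2}$ in time $T^{O(1)}$. ∎

## 4 From Dense Secrets to Sparse Parities

For a distribution $\nu$ on $\mathbb A$, let $\mathrm{Sum}(n,k,\nu)$ be the problem of distinguishing uniform samples on $\mathbb A^{n+1}$ from samples
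$$\Big(z,\ \sum_{i\in S}z_i+e\Big),\qquad z\text{ uniform in }\mathbb A^n,\quad e\sim\nu,$$
that share one uniform $k$-set $S$.

**Definition (Splitter).** A *splitter* for $\mu$ is an efficiently samplable pair $(f,g)$ of $\mathbb A$-valued random variables with the following property: if $e\sim\mu$ is independent of $(f,g)$, then $e+f$ and $e+g$ are independent.

> **Algorithm 1: Sparsification**
>
> **Input:** a $k$-set $S$ and a vector $u\in\mathbb A^n$.
>
> 1. Draw independent copies $(f_i,g_i)$ of the splitter, for $i\in[n]$.
> 2. Set $z_i=u_i+f_i$ for all $i$, and set $b=\sum_{i\in S}(u_i+g_i)$.
> 3. Return $(z,b)$.

**Lemma 6 (Sparsification).** *Let $(f,g)$ be a splitter for an efficiently samplable $\mu$. Let $\nu$ be the law of a sum of $k$ independent copies of $g-f$, and suppose $\binom nk\ge36q^d$. A time-$T$ algorithm solving $\mathrm{Sum}(n,k,\nu)$ gives a distinguisher for $\mathrm{LWE}(d,q,\mu)$ with time $T^{O(1)}$ and advantage at least $1/(12n)$.*

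*Proof sketch.* On uniform inputs, Algorithm 1 produces planted samples. On inputs that are LWE samples for $n$ independent secrets, it produces LWE samples for $n+1$ nearly independent secrets, with independent noise. These are pseudorandom. The full proof is in Appendix B. ∎

### 4.1 Gaussian Noise

Let $\mu=\Psi_\alpha$. Take $f$ Gaussian of width $\alpha$, and $g=-f$. Before reduction modulo 1, the variables $e+f$ and $e-f$ are jointly Gaussian and uncorrelated, hence independent. So $(f,g)$ is a splitter, and $\nu=\Psi_{2\sqrt k\,\alpha}$.

**Lemma 7 (Rounding).** *For $0<\varepsilon\le2^{-k}e^{-\pi\sigma^2}$, the problem $\mathrm{Sum}(n,k,\Psi_\sigma)$ reduces, sample by sample, to $\mathrm{SP}(n,k,\varepsilon)$.*

*Proof.* Given $(z,b)$, draw independent signs $x_i$ with mean $\cos2\pi z_i$ and $y$ with mean $\cos2\pi b$. Uniform samples map to uniform samples.

In the planted case $x$ is uniform, so it suffices to compute $\mathbb E[y\chi_U(x)]$ for each $U\subseteq[n]$. If $U$ has an element outside $S$, that coordinate is an independent uniform sign and the expectation is zero. If $U\subsetneq S$, then $b$ is uniform and independent of $(z_i)_{i\in U}$, so the expectation is again zero. Finally,
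$$\mathbb E[y\chi_S(x)]=\mathrm{Re}\Big(e^{-\pi\sigma^2}\prod_{i\in S}\mathbb E\big[e^{2\pi\mathrm iz_i}\cos2\pi z_i\big]\Big)=2^{-k}e^{-\pi\sigma^2}.$$
Hence $\mathbb E[y\mid x]=2^{-k}e^{-\pi\sigma^2}\chi_S(x)$. Independent label flips lower the correlation to $\varepsilon$. ∎

**Proof of Theorem 1.** The conditions on $\varepsilon$ give $2\le k\le\Lambda\le\frac12\log n$. Choose a prime $q$ and set
$$13\sqrt{k\Lambda}\le q\le26\sqrt{k\Lambda},\qquad d=\Big\lfloor\frac{k\log n}{2\log q}\Big\rfloor,\qquad\alpha=\frac{2\sqrt d}{q}.$$
For large $n$, the following hold uniformly in $k$ and $\varepsilon$.

1. Since $q\le26\Lambda\le\Lambda^6$, we have $d=\Omega(k\log n/\log\Lambda)$, and $d\to\infty$.
2. Since $q\le26\sqrt{k\log n}$ and $d=\Omega(k\log n/\log\log n)$, we have $q\le d/8$.
3. We have $\binom nk\ge(n/k)^k\ge36n^{k/2}\ge36q^d$.
4. For $\sigma=2\sqrt k\,\alpha$, the bound $d\le k\log n$ gives
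$$\pi\sigma^2=\frac{16\pi kd}{q^2}\le\frac{16\pi}{169}\log\frac1\varepsilon\le\frac12\ln\frac1\varepsilon .$$

As $2^{-k}\ge\sqrt\varepsilon$, item 4 gives $2^{-k}e^{-\pi\sigma^2}\ge\varepsilon$. It also gives $e^{\pi\alpha^2}\le n$.

Suppose $\mathrm{SP}(n,k,\varepsilon)$ is solved in time $T\ge n$. Lemmas 7 and 6 give a distinguisher for $\mathrm{LWE}(d,q,\Psi_\alpha)$ with time $T^{O(1)}$ and advantage at least $1/(12n)$. By Corollary 5 and item 1,
$$T\ge2^{\Omega(d)}=n^{\Omega(k/\log\Lambda)}.\qquad∎$$

### 4.2 Bernoulli Noise

**Proof of Theorem 3.** Write $\mathbb A$ multiplicatively as $\{\pm1\}$, so that the LPN noise $e$ has mean $\rho$. The number $\theta\in(0,1)$ satisfies $2\theta/\rho=1+\theta^2$. Define $(f,g)$ by
$$\Pr[(f,g)=(1,1)]=\frac{1+\theta^2}{2},\qquad \Pr[(f,g)=(1,-1)]=\Pr[(f,g)=(-1,1)]=\frac{1-\theta^2}{4}.$$
Then $\mathbb Ef=\mathbb Eg=\theta/\rho$ and $\mathbb E[fg]=\theta^2$. The signs $ef$ and $eg$ each have mean $\theta$, and their product has mean $\theta^2$. They are therefore independent, and $(f,g)$ is a splitter.

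The noise $\nu$ has mean $\theta^{2k}$, so $\mathrm{Sum}(n,k,\nu)$ is exactly $\mathrm{SP}(n,k,\theta^{2k})$. Lemma 6 completes the proof. ∎

## 5 Decision Tree Learning without Membership Queries

We first record how a learner becomes a distinguisher. The form of its hypothesis plays no role.

**Lemma 8.** *Suppose a time-$T$ algorithm outputs a hypothesis of correlation at least $\gamma$ on a planted distribution, with probability at least $2/3$. Then, in time $O(T/\gamma^2)$ and with advantage $1/2$, that distribution can be distinguished from any whose labels are uniform and independent of the instances.*

*Proof.* Run the algorithm. Accept if the hypothesis has empirical correlation at least $\gamma/2$ on $40/\gamma^2$ fresh examples. By Chebyshev's inequality, the acceptance probability is at least $\frac23\cdot\frac9{10}$ in the planted case and at most $\frac1{10}$ in the other. ∎

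### 5.1 The Agnostic Setting

**Lemma 9.** *Let $2^k\varepsilon\le1$. A time-$T$ agnostic learner with accuracy $\varepsilon$ for size-$(k+1)$ trees under the uniform marginal solves $\mathrm{SP}(n,k,2^k\varepsilon)$ in time $O(T/\varepsilon^2)$.*

*Proof.* Consider the conjunction that outputs $1$ if $x_i=1$ for all $i\in S$, and $-1$ otherwise. It is a tree with $k+1$ leaves, and its Fourier coefficient at $S$ is $2^{1-k}$. Its correlation with the planted labels is thus $2\varepsilon$. The learner achieves correlation at least $\varepsilon$, and Lemma 8 applies. ∎

**Proof of Theorem 2.** For the lower bound, take
$$k=\min\{t-1,\lfloor\tfrac\delta3\log n\rfloor\}=\Theta(\kappa),\qquad\varepsilon'=2^k\varepsilon.$$
For large $n$ we have $k\ge2$, $1/n\le\varepsilon'\le4^{-k}$ and $\log(1/\varepsilon')\ge\frac23\delta\log n$. Theorem 1 applies to $\mathrm{SP}(n,k,\varepsilon')$ with $\Lambda\le3k/(2\delta)$. Since $T/\varepsilon^2\le T^3$, Lemma 9 gives $T\ge n^{\Omega(\kappa/\log\kappa)}$.

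The upper bound is the dynamic program of [MR02]. Truncating a tree at depth $h=\min\{t,\lceil\log(4t/\varepsilon)\rceil\}=O(\kappa)$ loses at most $\varepsilon/2$ in correlation. There are $n^{O(t)}$ trees of size at most $t$, so $O(t\log n/\varepsilon^2)$ examples estimate all their correlations to within $\varepsilon/4$. The empirically best such tree of depth at most $h$ is found by a recursion whose state is a restriction of at most $h$ variables and a size budget. This takes time $n^{O(h)}$. ∎

**Corollary 10.** *Fix a noise rate in $(0,1/2)$. Suppose every LPN distinguisher with time $T$ and advantage $1/T$ has $T=2^{\omega(\sqrt d)}$. Then trees of size $\log n$ cannot be agnostically learned from uniform examples, with accuracy $1/n$, in polynomial time. If the bound is $T=2^{\Omega(d/\log d)}$, matching the algorithm of [BKW03], then learning takes time $n^{\Omega(\log n/\log\log n)}$.*

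*Proof.* Take $k=\lfloor\log n/\log(2/\theta^2)\rfloor$ and $d=\lfloor\frac k2\log n\rfloor=\Theta(\log^2n)$. For large $n$ we have $k+1\le\log n$, $2^{-k}\theta^{2k}\ge1/n$ and $\binom nk\ge36\cdot2^d$. Apply Lemma 9 with $\varepsilon=2^{-k}\theta^{2k}$, and then Theorem 3. ∎

For classical learners, Corollary 10 needs only the classical hardness of LPN.

### 5.2 The Random Classification Noise Setting

**Corollary 11.** *Fix $\delta\in(0,1]$ and let $4\le t\le n$. Suppose the labels of a size-$t$ tree are flipped independently with probability $(1-n^{-\delta})/2$. Under Assumption 1, learning the tree to error $1/4$ from uniform examples takes time $n^{\Omega(\log t/\log\log t)}$.*

*Proof.* Let $k=\lfloor\frac\delta2\log t\rfloor$. If $k<2$, then $t$ is bounded and the claim follows from $T\ge n$. Otherwise, $\chi_S$ is a tree of size $2^k\le t$, and $n^{-\delta}\le4^{-k}$. A hypothesis within error $1/4$ of $\chi_S$ has correlation at least $n^{-\delta}/2$ with the labels. Apply Lemma 8, and then Theorem 1 with $\Lambda=k/\delta$. ∎

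### 5.3 Arbitrary Marginals

If the learner must handle every marginal, the logarithmic loss disappears. The proof combines Corollary 5 with the table encoding used in [Var26].

**Theorem 12.** *Under Assumption 1, for every $C>0$ there is $c>0$ such that the following holds for every fixed $t\ge2$. No agnostic learner for size-$t$ trees under arbitrary marginals runs in time $O(n^{ct}\varepsilon^{-C})$.*

*Proof.* Let $k=t-1$, let $q$ be a fixed odd prime, and let $d$ be a large multiple of $k$. Put $\alpha=2\sqrt d/q$. Split vectors in $\mathbb Z_q^d$ into $k$ equal blocks.

Given a sample $(a,b)$, draw a sign $x_{j,w}$ with mean $\cos(2\pi\langle a_j,w\rangle/q)$ for each $j\in[k]$ and $w\in\mathbb Z_q^{d/k}$. Draw $y$ with mean $\cos2\pi b$. All these draws are independent, and there are $n=kq^{d/k}$ variables. If $(a,b)$ is uniform, then $y$ is uniform and independent of $x$.

For LWE samples with secret $s$, put $z_j=\langle a_j,s_j\rangle/q$. Then
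$$\mathbb E\Big[y\prod_jx_{j,s_j}\Big]=e^{-\pi\alpha^2}\prod_j\mathbb E\big[e^{2\pi\mathrm iz_j}\cos2\pi z_j\big]\ge2^{-k}e^{-\pi\alpha^2},$$
because each factor equals $1/2$ or $1$. Hence one of the $2^k$ subcubes $K$ defined by these $k$ variables has
$$|\mathbb E[y\mathbf 1_K]|\ge4^{-k}e^{-\pi\alpha^2}=:2\varepsilon.$$
The size-$t$ tree that outputs the best constant on $K$ and the best constant off $K$ has correlation at least $2\varepsilon$.

By Lemma 8, the supposed learner gives an LWE distinguisher with advantage $1/2$ and time at most
$$2^{O(c\log q+(C+1)/q^2)\,d+o(d)},$$
where the implied constant is absolute. This bound also dominates $d$ and $e^{\pi\alpha^2}$. Choosing $q$ large and then $c$ small contradicts Corollary 5. ∎

## 6 Discussion

Under Assumption 1, Theorem 2 settles both problems left in [CSB22] for classical random examples. There is no efficient agnostic learner, and the exponent of the known algorithm is optimal up to a logarithmic factor at every tree size $t\le n$.

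The results have three limitations. First, at constant sparsity they need inverse-polynomial correlation, so they do not show that $\omega(1)$-juntas are hard with constant noise or no noise. Second, a factor $\log k$ remains in the exponent under the uniform marginal, because the modulus must grow with $k$ to absorb $k$ noise terms. Third, the reduction behind Theorem 1 is quantum even when the learner is classical.

## References

- [ABB+23] D. Aggarwal et al. Lattice problems beyond polynomial time. STOC 2023.
- [ACKS21] D. Aggarwal, Y. Chen, R. Kumar, Y. Shen. Improved (provable) algorithms for the shortest vector problem via bounded distance decoding. STACS 2021.
- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BBH19] M. Brennan, G. Bresler, W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT 2019.
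- [BBTV24] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [BGGS16] A. Bhattacharyya, A. Gadekar, S. Ghoshal, R. Saket. On the hardness of learning sparse parities. ESA 2016.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.
- [BSV21] Z. Brakerski, N. Stephens-Davidowitz, V. Vaikuntanathan. On the hardness of average-case $k$-SUM. RANDOM 2021.
- [CG24] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.
- [CSB22] S. Chatterjee, Tharrmashastha SAPV, D. Bera. Efficient quantum agnostic improper learning of decision trees. arXiv:2210.00212.
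- [FGKP09] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.
- [GKK08] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC 2008.
- [GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS 2009.
- [Mic18] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.
- [MR02] D. Mehta, V. Raghavan. Decision tree approximations of Boolean functions. Theoret. Comput. Sci., 2002.
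- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- [Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.
- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.
- [Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
- [YZ16] Y. Yu, J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO 2016.

# Appendix

## A Proof of Theorem 4

We follow the steps of [Reg09], keeping track of the dependence on $T$. All implied constants are absolute and do not depend on $c_0$. We take $c_0$ small enough that every error of the form $T^{O(1)}2^{-\Omega(d)}$ below is $o(1)$.

### A.1 Recovering the Secret

**Claim 13.** *There is a time-$T^{O(1)}$ algorithm with the following guarantee. For every $s\in\mathbb Z_q^d$ and every unknown $\beta\in[\alpha/\sqrt2,\alpha]$, it recovers $s$ from LWE samples with noise $\Psi_\beta$, except with probability $T^{O(1)}2^{-d}$.*

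*Proof.* Suppose first that $\beta=\alpha$. For uniform $s'$, replacing each $(a,b)$ by $(a,b+\langle a,s'\rangle/q)$ makes the secret uniform. It also preserves uniform samples.

Run the distinguisher $O(dT^2)$ times, each time with fresh samples and a fresh $s'$. Compare its acceptance frequency with its frequency on uniform samples that we generate ourselves. By Hoeffding's inequality, this tells LWE samples with any fixed secret from uniform samples, with error at most $2^{-d}$.

To test a guess $g$ for the coordinate $s_j$, map each sample to
$$(a',b')=(a+l\mathbf e_j,\ b+lg/q),$$
where $\mathbf e_j$ is the $j$-th unit vector and $l\in\mathbb Z_q$ is fresh and uniform. Then $a'$ and $l$ are independent and uniform, and
$$b'=\langle a',s\rangle/q+l(g-s_j)/q+e.$$
If $g=s_j$, these are LWE samples. Otherwise, since $q$ is prime, $l(g-s_j)$ is uniform in $\mathbb Z_q$. The law of $l(g-s_j)/q+e$ then has Fourier coefficients only at multiples of $q$, so its statistical distance from uniform is at most
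$$\sum_{h\ge1}e^{-\pi\alpha^2q^2h^2}=\sum_{h\ge1}e^{-4\pi dh^2}\le2^{-d}.$$
Testing all $dq$ guesses recovers $s$ with probability at least $3/4$, using $m_0=T^{O(1)}$ samples.

Now let $\beta$ be unknown, and put $J=4m_0$. For each $j=0,\dots,J$, add Gaussian noise of squared width $j\alpha^2/J$, and run the procedure above $d$ times on fresh samples.

For some $j$, the total width $\alpha'$ satisfies $\alpha^2\le\alpha'^2\le\alpha^2(1+1/J)$. The Gaussian density of width $\alpha'$ is pointwise at least $\alpha/\alpha'$ times that of width $\alpha$, so their statistical distance is at most $1/J$. Each run with this $j$ succeeds with probability at least $3/4-m_0/J=1/2$. Thus $s$ is among the $T^{O(1)}$ candidates, except with probability $2^{-d}$.

Finally, for a candidate $s'$,
$$\mathbb E\cos2\pi\big(b-\langle a,s'\rangle/q\big)=\begin{cases}e^{-\pi\beta^2}\ge1/T&\text{if }s'=s,\\[2pt]0&\text{if }s'\ne s.\end{cases}$$
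Output the candidate with the largest empirical mean on $O(dT^2)$ fresh samples. Hoeffding's inequality and a union bound give the claim. ∎

### A.2 Decoding from Gaussian Samples

Put $\varphi(L)=4q\sqrt d/\lambda_1(L^*)$. Fix $r\ge\varphi(L)$ and let $R=\sqrt{2d}/r$. Then $R<\lambda_1(L^*)/2$, and (L1) gives $r\ge4q\,\eta(L)=4\eta(qL)$.

Let $\mathcal O(x)$ be the unique point of $L^*$ within distance $R$ of $x$, or $\bot$ if there is none.

**Claim 14.** *There is a time-$T^{O(1)}$ algorithm that takes $x$ and a list $V$ of $m=T^{O(1)}$ independent samples from $D_{L,r}$. For every fixed $x$, it outputs $\mathcal O(x)$ except with probability $\xi=T^{O(1)}2^{-d}$. The probability is over $V$ and the algorithm's internal randomness.*

*Proof.* Suppose $x=w+u$ with $w\in L^*$ and $\|u\|\le R$. Let $B$ be the basis of $L$. Let $s$ be the coefficient vector of $w$ in the dual basis, reduced modulo $q$. From $v\sim D_{L,r}$ and a fresh Gaussian $e$ of width $\alpha/\sqrt2$, form
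$$a=B^{-1}v\bmod q,\qquad b=\frac{\langle x,v\rangle}{q}+e\equiv\frac{\langle a,s\rangle}{q}+\Big\langle\frac uq,v\Big\rangle+e\pmod1.$$

By (L2) applied to $qL$, the vector $a$ is within $O(2^{-d})$ of uniform. Conditioned on $a$, we have $v\sim D_{qL+Ba,r}$. Since $r\|u/q\|\le\sqrt{2d}/q=\alpha/\sqrt2$,
$$\big(r^{-2}+2\|u/q\|^2\alpha^{-2}\big)^{-1/2}\ge r/\sqrt2\ge\eta(qL).$$
So by (L3), the pair $(a,b)$ is within $O(2^{-d})$ of an LWE sample with secret $s$ and width
$$\beta=\big(r^2\|u/q\|^2+\alpha^2/2\big)^{1/2}\in[\alpha/\sqrt2,\alpha].$$

Claim 13 recovers $s$. Then (L5) recovers $w$, where each of its calls uses a fresh part of $V$. At the end, output $\bot$ unless the result lies in $L^*$ and is within distance $R$ of $x$. This check also makes the output correct whenever $\mathcal O(x)=\bot$. ∎

### A.3 The Quantum Iteration

The same list $V$ must serve to produce $m$ new samples. We check that this reuse does not make them noticeably dependent.

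**Claim 15.** *Let $r\ge\varphi(L)$. From $m$ independent samples of $D_{L,r}$, a time-$T^{O(1)}$ quantum algorithm produces a list within statistical distance $T^{O(1)}2^{-\Omega(d)}$ of $m$ independent samples of $D_{L,r/2}$.*

*Proof.* We have $\sqrt d/(\sqrt2R)=r/2$. With the exact oracle $\mathcal O$, running (L6) $m$ times gives the desired list up to distance $m2^{-\Omega(d)}$. This ideal execution makes $Q=m\cdot\mathrm{poly}(d)$ queries.

Implement each query by running the algorithm of Claim 14 coherently on fresh ancillas, XORing its output into the answer register, and reversing the computation. Call this unitary $U_V$, and call the exact query $U$.

Let $\xi_V(x)$ be the failure probability on input $x$ given $V$, so that $\mathbb E_V\xi_V(x)\le\xi$. On a unit vector with query register $x$ and clean ancillas, the outputs of $U_V$ and $U$ differ by at most $2\sqrt{\xi_V(x)}$ in norm. Both unitaries preserve the query register. So for any unit vector $\psi=\sum_x|x\rangle\psi_x$ that has clean ancillas and does not depend on $V$,
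$$\mathbb E_V\|(U_V-U)\psi\|\le\Big(4\sum_x\|\psi_x\|^2\,\mathbb E_V\xi_V(x)\Big)^{1/2}\le2\sqrt\xi.$$

The states of the ideal execution do not depend on $V$. Telescoping over the queries bounds the expected distance between the real and ideal final states by $2Q\sqrt\xi=T^{O(1)}2^{-d/2}$. ∎

To finish, let $r>\varphi(L)$. By (L1), $r>\lambda_d(L)/\sqrt d$. Hence (L4) provides $m$ samples at width $2^{3d}r$. Applying Claim 15 $3d$ times gives samples at width $r$, in time $T^{O(1)}$ and with total error $T^{O(1)}2^{-\Omega(d)}$.

Use this sampler in (L7), running it afresh for each call. With probability $1-o(1)$, we obtain $d$ linearly independent lattice vectors of length at most
$$2\sqrt d\,\varphi(L)=\frac{8qd}{\lambda_1(L^*)}\le8qd\,\lambda_d(L).$$
This proves Theorem 4. ∎

## B Proof of Lemma 6

An *$\ell$-secret sample* is a vector $(\langle a,s_i\rangle/q+e_i)_{i\le\ell}$. The secrets $s_i$ are independent and uniform, and are chosen once. The uniform vector $a$ and the independent errors $e_i\sim\mu$ are fresh in each sample.

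A distinguisher between such samples and uniform ones, with advantage $\gamma$, gives an LWE distinguisher with advantage $\gamma/\ell$. Indeed, make the coordinates uniform one at a time. Step $j$ is simulated by putting the LWE challenge in coordinate $j$, uniform values before it, and samples for self-chosen secrets after it, using the challenge's $a$.

We compare four streams of samples.

**Stream 0.** Choose $S$ uniformly, and run Algorithm 1 on fresh uniform vectors $u$. Then $z$ is uniform and independent of all the pairs $(f_i,g_i)$. Moreover,
$$b=\sum_{i\in S}z_i+\sum_{i\in S}(g_i-f_i).$$
This is exactly the planted distribution of $\mathrm{Sum}(n,k,\nu)$.

**Stream 1.** Choose $S$ uniformly, and run Algorithm 1 on $n$-secret samples. Writing $s_0=\sum_{i\in S}s_i$, we have
$$z_i=\frac{\langle a,s_i\rangle}{q}+(e_i+f_i),\qquad b=\frac{\langle a,s_0\rangle}{q}+\sum_{i\in S}(e_i+g_i).$$
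By the splitter property, the $2n$ variables $e_i+f_i$ and $e_i+g_i$ are mutually independent. So the $n+1$ noise terms displayed above are independent, and their laws do not depend on $S$.

The entire stream is therefore a fixed randomized function of $(s_0,s_1,\dots,s_n)$.

**Stream 2.** Apply that same randomized function to $n+1$ independent uniform secrets.

For $S\ne S'$, the difference $\sum_{i\in S}s_i-\sum_{i\in S'}s_i$ is uniform in $\mathbb Z_q^d$. So the maps $S\mapsto\sum_{i\in S}s_i$ form a universal hash family. By the leftover hash lemma [HILL99], the tuple of secrets in Stream 1 is within statistical distance
$$\frac12\sqrt{q^d\Big/\binom nk}\le\frac1{12}$$
of uniform. Streams 1 and 2 are within the same distance, however many samples are drawn.

**Stream 3.** Output uniform samples on $\mathbb A^{n+1}$.

In Stream 2, each of the $n+1$ independent noise terms is a sample of $\mu$ plus independent, efficiently samplable noise. So Stream 2 is obtained by adding that extra noise to $(n+1)$-secret samples. The same operation turns uniform samples into Stream 3.

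The given algorithm distinguishes Streams 0 and 3 with advantage at least $1/3$. At least $1/3-1/12=1/4$ of this is spread over the $n$ single-secret steps between Streams 0 and 1 and the $n+1$ steps between Streams 2 and 3. One of these steps yields an LWE distinguisher with advantage at least
$$\frac1{4(2n+1)}\ge\frac1{12n}.$$
Since $d\log q\le n\le T$, it runs in time $T^{O(1)}$. ∎
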